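\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\argmin}{argmin}

\title[A memory threshold for trajectory fitting]{A sharp memory threshold for fitting positive entropy systems to noisy labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
McGoff and Nobel showed that minimum Hamming fitting identifies a dynamical system from noisy binary labels when the model family has zero entropy. We determine how far a change of loss can relax this hypothesis. We consider continuous losses that are functions of the fitted label sequence and the observed sequence, and independent label flips of probability $p<1/2$. If the influence on the loss of the symbols beyond the $n$th is $o(1/n)$, then no positive entropy bound suffices: a single family of arbitrarily small entropy makes every such loss inconsistent at every positive noise level. With influence $O(1/n)$ the hypothesis can be removed. For known $p$, an explicit loss is consistent for every family. Another is consistent for all $p<1/2$ at once, for every family of entropy less than $\log 2$. For known $p$ we also find the sharp constant at the threshold, which is given by a relative entropy rate. The construction is based on the Derrida--Retaux recursion.
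\end{abstract}

\maketitle

\section{Introduction}

A basic way to estimate a dynamical system is to search a family of models for the trajectory with the smallest cumulative loss against the data. McGoff and Nobel \cite{MN} described the limit of such procedures through an optimization problem over joinings. Their main application is identification from binary labels, each flipped independently with probability $p<1/2$. For $p>0$ they proved that the Hamming loss is consistent when the family has zero entropy, a hypothesis that excludes chaotic models. Their framework, however, admits losses that depend on the whole future of the fitted and observed sequences. One may therefore ask whether the hypothesis only reflects the choice of loss.

We answer this question for continuous losses that see the model through its label sequence. The answer is governed by the largest change $v_n$ in the loss that can be caused by altering the fitted sequence after its first $n$ symbols. There are three main results.

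The first is a lower bound. For every $h_0>0$ there is one family of entropy less than $h_0$ for which no loss with $v_n=o(1/n)$ is consistent, at any noise level $0<p<1/2$. This covers the Hamming loss, all losses of finite range, and all H\"older losses, even if they are designed for the family and the noise level.

The second is a matching construction. For known $p$ there is an explicit loss with $v_n\le 1/n$ that is consistent for every family. A single loss with the same decay handles unknown $p<1/2$, for all families of entropy less than $\log 2$.

The third identifies the constant when $p$ is known. Among losses for which the true joint law of signal and data is always optimal, the best possible excess risk of a wrong model is the coefficient of $\log N$ in $\sum_{n\le N}v_n$ times a relative entropy rate.

The order $1/n$ has a simple origin. About once in $e^{\kappa r}$ steps, the noise imitates a different signal for $r$ consecutive steps. A model of very small entropy can follow these imitations, and it gains a multiple of $r$ each time. It pays only through the effect of the switch on earlier terms of the risk, which is at most about $\sum_{n\le e^{\kappa r}}v_n$. This sum must therefore grow linearly in $r$. In the other direction, we penalize implausible blocks of residuals and refund a bounded part of the penalty at each dyadic scale. Genuine noise is refunded in full, and a systematic misfit is not.

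\section{Fitting quantized trajectories}\label{Sect:Setting}

Let $\Omega=\{0,1\}^{\N}$, with $\N=\{0,1,\dots\}$, and let $\tau$ denote the left shift on $\Omega$ or on $\Omega\times\Omega$. A subshift is a non-empty closed set $Z\subseteq\Omega$ with $\tau Z\subseteq Z$. We write $\bar 0,\bar 1$ for the constant sequences, $\oplus$ for coordinatewise addition modulo $2$, and $B_p$ for the i.i.d.\ Bernoulli$(p)$ measure. Logarithms are natural unless marked otherwise.

For an invariant probability measure $\mu$ on $\Omega$, let $\lambda_{\mu,p}$ be the law of $(V,V\oplus\varepsilon)$, where $V\sim\mu$ and $\varepsilon\sim B_p$ are independent. Let $\mu*B_p$ be its second marginal. Both measures are ergodic when $\mu$ is.

We use the model of \cite[Section 5]{MN}. A \emph{family} $\cR$ consists of a Polish space $\cU$, a Borel labeling $\pi:\cU\to\{0,1\}$, a compact metric space $\Theta$, and maps $R_\theta:\cU\to\cU$ that are jointly Borel in $(\theta,u)$. Let $\cX$ be the closure in $\Theta\times\Omega$ of the set of pairs $(\theta,(\pi(R_\theta^ku))_{k\ge0})$. Its sections $\cX_\theta$ and their union $\cL$ are subshifts, and $h(\cR)$ is the topological entropy of $\cL$.

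A \emph{signal law} of $\cR$ is the law $\mu$ of $(\pi(R_{\theta_0}^kU))_{k\ge0}$, where $\theta_0\in\Theta$ and the law of $U$ is invariant and ergodic for $R_{\theta_0}$. At noise level $p$ the observed sequence $Y$ has law $\nu=\mu*B_p$. The target of estimation is the identifiability class
\[
\Theta_1=\{\theta\in\Theta:\mu(\cX_\theta)=1\},
\]
which contains $\theta_0$.

A \emph{loss} is a continuous function $\ell:\Omega\times\Omega\to\R$. The empirical risk of $(\theta,a)\in\cX$ is $n^{-1}\sum_{k<n}\ell(\tau^ka,\tau^kY)$. By uniform continuity, replacing the unobserved symbols $Y_n,Y_{n+1},\dots$ by zeros changes this risk by $o(1)$, uniformly in $a$. Thus fitting requires only the available data.

For a subshift $Z$, let $\cJ(Z:\nu)$ be the compact set of invariant probability measures on $Z\times\Omega$ with second marginal $\nu$. Define
\[
L_\ell(Z:\nu)=\min_{\lambda\in\cJ(Z:\nu)}\int\ell\,d\lambda,
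\qquad
\Theta_\ell=\argmin_{\theta\in\Theta}L_\ell(\cX_\theta:\nu).
\]

\begin{thm}[{McGoff and Nobel \cite[Theorem 3.2]{MN}}]\label{Thm:MN}
The set $\Theta_\ell$ is non-empty and compact. If measurable estimates $(\hat\theta_n,\hat a_n)\in\cX$ minimize the empirical risk up to $o(1)$ almost surely, then $\hat\theta_n$ converges almost surely to $\Theta_\ell$. Each point of $\Theta_\ell$ is the limit of some such sequence.
\end{thm}

Accordingly, we call $\ell$ \emph{consistent for $\cR$ at level $p$} if $\Theta_\ell\subseteq\Theta_1$ for every signal law of $\cR$. For the Hamming loss $\mathbb I(a_0\ne y_0)$, \cite[Theorem 5.1]{MN} gives $\Theta_\ell=\Theta_1$ if $p=0$, or if $p<1/2$ and $h(\cR)=0$.

\begin{defn}[Memory]
Let $\var_n(\ell)$ be the supremum of $|\ell(a,y)-\ell(a',y')|$ over pairs $(a,y)$ and $(a',y')$ that agree in coordinates $0,\dots,n-1$. Let $v_n(\ell)\le\var_n(\ell)$ be the same supremum restricted to $y=y'$. The \emph{memory coefficient} of $\ell$ is
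\[
m(\ell)=\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^Nv_n(\ell).
\]
\end{defn}

Our lower bounds constrain $v_n$, while our constructions control the larger quantity $\var_n$.

\section{Main results}\label{Sect:Results}

\subsection{Losses with short memory}

Memory must be compared with the scale of the loss. We measure the scale by how well the loss separates the two constant signals. For $0<p<1/2$ set
\begin{align*}
\Delta_0(\ell)&=\int\bigl(\ell(\bar1,y)-\ell(\bar0,y)\bigr)\,dB_p(y),\\
\Delta_1(\ell)&=\int\bigl(\ell(\bar0,y)-\ell(\bar1,y)\bigr)\,dB_{1-p}(y),
\end{align*}
and let $\kappa(p)=(1-2p)\log\frac{1-p}{p}$. For the Hamming loss both margins equal $1-2p$.

\begin{thm}[Memory is necessary]\label{Thm:Lower}
For each $h_0>0$ there is a family $\cR$, with countable parameter space and $h(\cR)<h_0$, that has the following property. If $0<p<1/2$ and a loss $\ell$ is consistent for $\cR$ at level $p$, then $\Delta_0(\ell)$ and $\Delta_1(\ell)$ are positive and
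\begin{equation}\label{Eqn:Lower}
m(\ell)\ \ge\ \frac{\max\{\Delta_0(\ell),\Delta_1(\ell)\}}{\kappa(p)}.
\end{equation}
In particular, no loss with $v_n(\ell)=o(1/n)$ is consistent for $\cR$ at any level $0<p<1/2$. If both margins are positive and \eqref{Eqn:Lower} fails, then $\Theta_\ell$ and $\Theta_1$ are disjoint for one of the two constant signals.
\end{thm}

In the last case, every sequence of minimum risk estimates eventually stays a positive distance from $\Theta_1$, almost surely.

\subsection{Removing the entropy hypothesis}

Call a loss \emph{proper at level $p$} if, for every ergodic $\mu$, the true joint law $\lambda_{\mu,p}$ minimizes $\int\ell\,d\lambda$ over $\cJ(\Omega:\mu*B_p)$. Call it \emph{strictly proper} if this minimizer is always unique. For a strictly proper loss, $L_\ell(\cX_\theta:\nu)=L_\ell(\Omega:\nu)$ exactly when $\mu(\cX_\theta)=1$. Hence $\Theta_\ell=\Theta_1$ for every family.

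\begin{thm}[Variations of order $1/n$ suffice]\label{Thm:Upper}
Let $I\subseteq[0,1/2]$ be a closed interval, possibly a single point, with $I\neq\{0\}$. The loss $\ell_I$ defined in \eqref{Eqn:Loss} satisfies $\var_n(\ell_I)\le1/n$ for all $n\ge1$, and $\int\ell_I\,d\lambda\ge0$ for every invariant probability measure $\lambda$. For ergodic $\lambda$, the integral vanishes if and only if $\lambda=\lambda_{\mu,p}$ for some ergodic $\mu$ and some $p\in I$. Moreover:
\begin{enumerate}
\item If $I=\{p\}$ with $0<p<1/2$, then $\ell_I$ is strictly proper at level $p$. Thus $\Theta_{\ell_I}=\Theta_1$ for every family and every signal law.
\item If $I=[0,1/2]$, then $\Theta_{\ell_I}=\Theta_1$ for every family with $h(\cR)<\log2$, every signal law, and every level $0\le p<1/2$. No loss gives this equality at all these levels for all families with $h(\cR)=\log2$.
\end{enumerate}
\end{thm}

\subsection{The constant at the threshold}

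For $0<p\le1/2$ and an invariant probability measure $\lambda$ on $\Omega\times\Omega$, define
\[
D_{p,k}(\lambda)=\sum_{a,y\in\{0,1\}^k}\lambda[a,y]\log\frac{\lambda(y\mid a)}{B_p[a\oplus y]},
\qquad
D_p(\lambda)=\lim_k\frac{D_{p,k}(\lambda)}{k}.
\]
Here brackets denote cylinder sets and $\lambda(y\mid a)$ is the conditional probability of the word $y$ given the word $a$. Thus $D_p(\lambda)$ is the relative entropy rate between $\lambda$ and the law obtained by passing its first marginal through the noise. Put $D_p(Z:\nu)=\inf\{D_p(\lambda):\lambda\in\cJ(Z:\nu)\}$.

\begin{thm}[Excess risk per unit of memory]\label{Thm:Sharp}
Fix $0<p<1/2$. In both statements below, $Z$ is any subshift and $\nu=\mu*B_p$ for any ergodic $\mu$.
\begin{enumerate}
\item If $\ell$ is proper at level $p$ and $m(\ell)<\infty$, then
\[
L_\ell(Z:\nu)-L_\ell(\Omega:\nu)\ \le\ m(\ell)\,D_p(Z:\nu).
\]
\item There are losses $\ell^{(k)}$, depending only on $p$, each strictly proper at level $p$ with $\var_n(\ell^{(k)})=O(1/n)$ and $m(\ell^{(k)})\le1$, such that
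\[
\lim_k\bigl(L_{\ell^{(k)}}(Z:\nu)-L_{\ell^{(k)}}(\Omega:\nu)\bigr)=D_p(Z:\nu).
\]
\end{enumerate}
\end{thm}

\begin{rmk}[Sharpness of Theorem \ref{Thm:Lower}]
If $Z=\{\bar0\}$ and $\mu=\delta_{\bar1}$, or the reverse, then $D_p(Z:\nu)=\kappa(p)$. Both margins of $\ell^{(k)}$ therefore tend to $\kappa(p)$, so the constant in \eqref{Eqn:Lower} cannot be improved.

Now normalize losses so that the larger margin is the Hamming value $1-2p$. Consistency for all zero entropy families needs no memory. For every $0<h_0\le\log 2$, the infimum of $m(\ell)$ over losses consistent at level $p$ for all families of entropy at most $h_0$ is
\[
\Bigl(\log\frac{1-p}{p}\Bigr)^{-1}.
\]
Thus allowing an arbitrarily small amount of entropy costs as much memory as allowing all of it.
\end{rmk}

\begin{rmk}[Scope]
The lower bounds concern losses of the form $\ell(a,y)$. They do not cover losses that depend directly on $\theta$, or estimators that match deconvolved block frequencies instead of fitting a trajectory. Theorem \ref{Thm:Upper} concerns the parameter and the joint law of fit and data. It does not assert recovery of individual signal symbols, or an efficient algorithm.
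\end{rmk}

\subsection{Minimizing measures}

The same threshold appears in ergodic optimization. An invariant probability measure is \emph{minimizing} for a continuous $f:\Omega\to\R$ if it minimizes $\int f$ among all such measures.

\begin{cor}\label{Cor:EO}
Let $0<p<1$. There is an explicit continuous $f:\Omega\to\R$ with $\var_n(f)\le1/n$ whose only minimizing measure is $B_p$. If $B_p$ is minimizing for a continuous $f$ with $\var_n(f)=o(1/n)$, then every invariant probability measure is minimizing for $f$.
\end{cor}

\section{Related work}

The closest results are in \cite{MN} and its companion \cite{MN2}. The companion proves consistency of trajectory fitting for zero entropy families of real-valued models, under conditions on the loss and the noise. It also shows that least squares can be inconsistent for a positive entropy family when the Gaussian noise is sufficiently large (Proposition 4.5 of the arXiv version). In the binary model, Theorem \ref{Thm:Lower} gives failure for all short memory losses at once, at arbitrarily small entropy and noise. We know of no earlier loss for trajectory fitting that is consistent under noise without an entropy hypothesis.

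Maximum likelihood is consistent for certain positive entropy systems \cite{MMNP}, but it uses a specified invariant measure for each parameter. Lalley and Nobel \cite{LN} show that homoclinic pairs can prevent recovery of the signal itself. Our lower bound also uses local changes of a trajectory, but their length must grow and their cost must be weighed against a large deviation rate.

Israel and Phelps \cite{IP} and Jenkinson \cite{Jenkinson} showed that every closed face of the simplex of invariant measures is the set of optimizing measures of a continuous function. The existence of some continuous strictly proper loss can be deduced from this, with no information about its variations. Huang, Jenkinson, Li and Zhao \cite{HJLZ} recently constructed explicit functions whose unique maximizing measure is Haar measure, and showed that no such function lies in the Wiener algebra. For summable variations, the second half of Corollary \ref{Cor:EO} follows from Bousch's subordination principle \cite{Bousch}. To our knowledge the critical order $1/n$ is new.

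Our construction borrows the recursion $M\mapsto(M+M'-C)^+$ studied by Collet, Eckmann, Glaser and Martin \cite{CEGM} and by Derrida and Retaux \cite{DR}. Parts (1) and (3) of Lemma \ref{Lemma:Cascade} adapt standard estimates for its free energy; see \cite[(1.6) and Remark 3.1]{HS}. The new step is to realize that free energy as the integral of one continuous function with variations $O(1/n)$. The block statistic fed into the recursion is a likelihood ratio based on the method of types \cite{CK}, with the null likelihood maximized over the noise level as in \cite{WRB}.

\subsection{Organization of the rest of the paper}

Section \ref{Sect:Background} records facts about entropy. Section \ref{Sect:Lower} proves Theorem \ref{Thm:Lower}, and Section \ref{Sect:Upper} constructs the loss of Theorem \ref{Thm:Upper}. Section \ref{Sect:Sharp} combines the two arguments to prove Theorem \ref{Thm:Sharp} and Corollary \ref{Cor:EO}.

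\section{Definitions and background}\label{Sect:Background}

Let $c_p(q)=-q\log p-(1-q)\log(1-p)$, with $0\log0=0$, and let $H(q)=c_q(q)$ be the binary entropy. Then $c_p(q)\ge H(q)$, with equality only for $p=q$. A word $e$ of length $s$ with proportion $\bar e$ of ones has $B_p[e]=\exp(-s\,c_p(\bar e))$.

Let $\lambda$ be an invariant probability measure on $\Omega\times\Omega$ with first marginal $\mu$. Write $e=a\oplus y$ for the residual sequence, and set
\[
q(\lambda)=\lambda(e_0=1),\qquad
H_k(\lambda)=H_\lambda(e_0,\dots,e_{k-1}\mid a_0,\dots,a_{k-1}).
\]
The sequence of conditional entropies $H_k(\lambda)$ is subadditive. Hence $H_k(\lambda)/k$ converges to its infimum, which is the difference $h(\lambda)-h(\mu)$ of entropy rates. Also $H_k(\lambda)\le kH(q(\lambda))$, with equality for every $k$ if and only if $\lambda=\lambda_{\mu,q(\lambda)}$.

For $0<p\le1/2$ we have $D_{p,k}(\lambda)=k\,c_p(q(\lambda))-H_k(\lambda)$. Thus $D_{p,k}$ is non-negative, continuous in $\lambda$ and superadditive in $k$, and
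\begin{equation}\label{Eqn:D}
D_p(\lambda)=\sup_k\frac{D_{p,k}(\lambda)}k=c_p(q(\lambda))-h(\lambda)+h(\mu).
\end{equation}
The entropy rate of a measure is the average of the entropy rates of its ergodic components \cite[Theorem 8.4]{Walters}, so the same holds for $D_p$. Finally, if $\nu$ is ergodic and $\lambda\in\cJ(Z:\nu)$, then almost every ergodic component of $\lambda$ belongs to $\cJ(Z:\nu)$, because $\nu$ is an extreme invariant measure.

\section{The lower bound}\label{Sect:Lower}

For $r\ge2$ let $Z_r$ be the set of sequences in which every run of equal symbols has length at most $2^{r^2}$, and every run other than the first has length at least $r$. This is a subshift of finite type.

The next proposition underlies all of our lower bounds. It shows that an improvement available under an atypical law can be exploited under the true law, unless the loss has enough memory.

\begin{prop}[Overwriting rare windows]\label{Prop:Overwrite}
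Let $0<p\le1/2$, and let $\ell$ be a loss with $m=m(\ell)<\infty$. Let $\lambda,\lambda'$ be ergodic measures on $\Omega\times\Omega$ with the same second marginal, and with first marginals $\mu,\mu'$. Suppose that
\[
\Delta:=\int\ell\,d\lambda-\int\ell\,d\lambda'\ >\ m\,D_p(\lambda).
\]
Then some $\lambda''\in\cJ(\Omega:\mu*B_p)$ satisfies $\int\ell\,d\lambda''<\int\ell\,d\lambda_{\mu,p}$. If $\{\mu,\mu'\}=\{\delta_{\bar0},\delta_{\bar1}\}$, then for arbitrarily large $r$ one can take $\lambda''\in\cJ(Z_r:\mu*B_p)$.
\end{prop}

\begin{proof}
Write $D=D_p(\lambda)$ and $W(N)=\sum_{n=1}^Nv_n(\ell)$. Fix $\gamma>0$ with
\begin{equation}\label{Eqn:Gamma}
(m+\gamma)(D+3\gamma)<\Delta-\gamma.
\end{equation}

\emph{Step 1: words that can be improved.}
For words $a,y$ of length $r$, let $S^+(a,y)$ and $S^-(a,y)$ be the maximum and minimum of $\sum_{i<r}\ell\circ\tau^i$ on the cylinder $[a,y]$. Their difference is at most $\sum_{n=1}^r\var_n(\ell)=o(r)$. Let $G_r$ be the set of pairs with $\lambda[a,y]>0$ such that
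\begin{enumerate}
\item[(i)] $S^+(a',y)\le S^-(a,y)-r(\Delta-\gamma)$ for some word $a'$ with $\mu'[a']>0$;
\item[(ii)] $\lambda(y\mid a)\le e^{r(D+\gamma)}B_p[a\oplus y]$.
\end{enumerate}

We claim that $\lambda(G_r)\to1$. By the ergodic theorem for $\lambda'$, with probability tending to one under the common second marginal, the word $y$ admits an $a'$ with $\mu'[a']>0$ and $S^+(a',y)\le r(\int\ell\,d\lambda'+\gamma/2)$. By the ergodic theorem for $\lambda$, we have $S^-(a,y)\ge r(\int\ell\,d\lambda-\gamma/2)$ with $\lambda$-probability tending to one. These two facts give (i). For (ii), apply the Shannon--McMillan theorem to $\lambda$ and $\mu$, and the ergodic theorem to the residuals. By \eqref{Eqn:D}, the quantity $r^{-1}\log(\lambda(y\mid a)/B_p[a\oplus y])$ converges to $D$ in $\lambda$-probability. This proves the claim.

Let $F_r$ be the set of words $a$ with $\mu[a]>0$ and $\lambda(G_r\mid a)\ge1/2$. Then $\mu(F_r)\to1$, and (ii) gives
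\begin{equation}\label{Eqn:Rare}
\sum_{y:\,(a,y)\in G_r}B_p[a\oplus y]\ \ge\ \tfrac12e^{-r(D+\gamma)}\qquad(a\in F_r).
\end{equation}

\emph{Step 2: finding such words under the true law.}
There are arbitrarily large $N_*$ with $W(N_*)\le(m+\gamma)\log N_*$. For such an $N_*$ put
\[
r=\Bigl\lfloor\frac{\log N_*}{D+3\gamma}\Bigr\rfloor,\qquad
K=\bigl\lceil e^{r(D+2\gamma)}\bigr\rceil,\qquad N=(K+1)r.
\]
When $N_*$ is large, $2N\le e^{r(D+3\gamma)}\le N_*$, and therefore
\begin{equation}\label{Eqn:W}
W(2N)\le(m+\gamma)(D+3\gamma)(r+1).
\end{equation}

Let $(A,Y)\sim\lambda_{\mu,p}$. Divide time into blocks of length $N$, and each block into $K+1$ windows of length $r$. Call a window \emph{good} if it is among the first $K$ in its block and the restriction of $(A,Y)$ to it lies in $G_r$.

By Markov's inequality, with probability at least $1-2(1-\mu(F_r))$, at least half of the first $K$ windows of a block carry an $A$-word in $F_r$. Given $A$, the windows are independent. By \eqref{Eqn:Rare}, the probability $\rho$ that a block has no good window satisfies
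\[
\rho\le2(1-\mu(F_r))+\exp(-e^{r\gamma}/4),
\]
which tends to zero as $N_*$ grows.

\emph{Step 3: overwriting.}
Form $A''$ from $A$ by overwriting exactly one window in each block. If the block has a good window, overwrite the first one with the lexicographically first word $a'$ satisfying (i). Otherwise, overwrite the first window with a fixed word of positive $\mu'$-measure. The law of $(A'',Y)$ is $\tau^N$-invariant. Let $\lambda''$ be the average of its first $N$ shifts, so that $\lambda''\in\cJ(\Omega:\mu*B_p)$.

Consider the differences $\ell(\tau^kA'',\tau^kY)-\ell(\tau^kA,\tau^kY)$. Their sum over an overwritten window is at most $-r(\Delta-\gamma)$ if the window is good, and at most $2r\|\ell\|_\infty$ otherwise. If $k$ lies in no overwritten window and the next one begins at $k+d$, then $1\le d\le2N$ and the difference at $k$ is at most $v_d(\ell)$. Hence each stretch preceding an overwritten window contributes at most $W(2N)$.

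The first $t$ blocks meet at most $t+1$ such stretches. Taking expectations, dividing by $t$ and letting $t\to\infty$, we obtain
\[
N\Bigl(\int\ell\,d\lambda''-\int\ell\,d\lambda_{\mu,p}\Bigr)
\le-(1-\rho)r(\Delta-\gamma)+2\rho r\|\ell\|_\infty+W(2N).
\]
By \eqref{Eqn:Gamma} and \eqref{Eqn:W}, the right side is negative when $N_*$ is large.

Finally, suppose that $\{\mu,\mu'\}=\{\delta_{\bar0},\delta_{\bar1}\}$. Then $A$ is constant, and overwritten windows carry the opposite symbol. The last window of a block is never overwritten, so every run of $A''$ other than the first has length at least $r$. Every run has length at most $2N\le e^{r(D+3\gamma)}$, which is less than $2^{r^2}$ for large $r$. Thus $A''\in Z_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Lower}]
Choose $r_0\ge2$ with $H(1/r_0)<h_0$. Let
\[
\Theta=\{0,1\}\cup\{r_0,r_0+1,\dots\}\cup\{\infty\},
\]
where the finite parameters are isolated and converge to $\infty$. Put $Z_0=\{\bar0\}$ and $Z_1=\{\bar1\}$, and let $Z_\infty$ consist of the sequences with at most one change of symbol. Fix a point $z_\theta\in Z_\theta$ for each $\theta$. Let $\cU=\Omega$ and $\pi(u)=u_0$, and define $R_\theta u=\tau u$ for $u\in Z_\theta$ and $R_\theta u=z_\theta$ otherwise.

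The label sequence of $u$ is $u$ itself if $u\in Z_\theta$, and is $u_0$ followed by $z_\theta$ otherwise. Any limit of points of $Z_r$ with $r\to\infty$ lies in $Z_\infty$. Consequently
\[
Z_\theta\subseteq\cX_\theta\subseteq\tau^{-1}Z_\theta\qquad(\theta\in\Theta),
\]
so $\cX_\theta$ and $Z_\theta$ carry the same invariant measures. A word of length $n$ in $\cL$ has at most $n/r_0+2$ changes of symbol. Hence $h(\cR)\le H(1/r_0)<h_0$.

The invariant measures on $Z_\infty$ are the mixtures of $\delta_{\bar0}$ and $\delta_{\bar1}$. For ergodic $\nu$ it follows that
\begin{equation}\label{Eqn:Infty}
L_\ell(\cX_\infty:\nu)=\min\{L_\ell(\cX_0:\nu),L_\ell(\cX_1:\nu)\}.
\end{equation}
For $b\in\{0,1\}$, the measure $\delta_{\bar b}$ is a signal law with $\Theta_1=\{b,\infty\}$.

Suppose that $\Delta_b(\ell)\le0$, and take the signal $\bar b$. By \eqref{Eqn:Infty}, the parameter $1-b$ has risk no larger than that of $b$ or $\infty$. So if $\Theta_\ell$ meets $\Theta_1$, it also contains $1-b$. In either case $\Theta_\ell\not\subseteq\Theta_1$. Thus consistency forces both margins to be positive.

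Now suppose that both margins are positive and that \eqref{Eqn:Lower} fails. By symmetry we may assume $\Delta_1(\ell)>m(\ell)\kappa(p)$. Apply Proposition \ref{Prop:Overwrite} with
\[
\lambda=\delta_{\bar0}\otimes B_{1-p},\qquad\lambda'=\delta_{\bar1}\otimes B_{1-p}.
\]
Here $\Delta=\Delta_1(\ell)$ and $D_p(\lambda)=c_p(1-p)-H(p)=\kappa(p)$. We obtain $r\ge r_0$ with
\[
L_\ell(\cX_r:B_p)<L_\ell(\cX_0:B_p)=L_\ell(\cX_\infty:B_p),
\]
where the equality uses \eqref{Eqn:Infty} and $\Delta_0(\ell)>0$. For the signal $\bar0$, the set $\Theta_\ell$ is therefore disjoint from $\Theta_1=\{0,\infty\}$.

Finally, $v_n(\ell)=o(1/n)$ implies $m(\ell)=0$, which is incompatible with \eqref{Eqn:Lower} and positive margins.
\end{proof}

\section{Construction of the loss}\label{Sect:Upper}

\subsection{Penalties and refunds}

In this subsection words are over the alphabet $\{0,1\}^2$. Fix an integer $s\ge1$, a number $0<\eta\le1$, and a function $g\ge0$ on words of length $s$. Put $C=\log(2+\eta)$ and $M_0=g$. For $j\ge1$ and words $w,w'$ of length $2^{j-1}s$, define
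\begin{align*}
Q_j(ww')&=\min\{M_{j-1}(w)+M_{j-1}(w'),\,C\},\\
M_j(ww')&=M_{j-1}(w)+M_{j-1}(w')-Q_j(ww')\\
&=\bigl(M_{j-1}(w)+M_{j-1}(w')-C\bigr)^+.
\end{align*}
One may think of $g$ as a penalty, $Q_j$ as the refund at scale $j$, and $M_j$ as the penalty still outstanding. We regard each of them as a function on $\Omega\times\Omega$ by evaluating it on the initial word of the appropriate length. Set
\begin{equation}\label{Eqn:Cascade}
f=\frac gs-\sum_{j\ge1}\frac{Q_j}{2^js}.
\end{equation}
Since $0\le Q_j\le C$, the series converges uniformly and $\|f\|_\infty\le(\max g+C)/s$.

\begin{lemma}\label{Lemma:Cascade}
The function $f$ has the following properties.
\begin{enumerate}
\item For every invariant probability measure $\lambda$,
\[
\int f\,d\lambda=\lim_j\frac{\E_\lambda M_j}{2^js}\ \ge\ \max\Bigl\{0,\frac{\E_\lambda g-C}s\Bigr\}.
\]
\item For all $n,N\ge1$,
\[
\var_n(f)\le\frac{\max g+2C}n,\qquad
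\sum_{n=1}^N\var_n(f)\le C\log_2N+\max g+2C.
\]
\item Suppose that $\sum_eB_p[e]\exp g(a,a\oplus e)\le1+\eta$ for every $a\in\{0,1\}^s$. Then $\int f\,d\lambda_{\mu,p}=0$ for every invariant $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Invariance gives $\E_\lambda Q_j=2\E_\lambda M_{j-1}-\E_\lambda M_j$. The integral of \eqref{Eqn:Cascade} therefore telescopes to the stated limit. The two lower bounds follow from $M_j\ge0$ and $Q_j\le C$.

(2) Each term of \eqref{Eqn:Cascade} depends only on an initial word, so
\[
\var_n(f)\le\frac{\max g}s\,\mathbb I(n<s)+\sum_{j\ge1:\,2^js>n}\frac C{2^js}.
\]
The first bound follows by summing the geometric series. When we sum over $n\le N$, the first term contributes at most $\max g$. Each of the at most $\log_2N$ indices $j$ with $2^js\le N$ contributes at most $C$. The other indices contribute at most $\sum_{2^js>N}CN/(2^js)\le2C$.

(3) Let $x_j$ be the maximum, over words $a$ of length $2^js$, of
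\[
\sum_eB_p[e]\bigl(\exp M_j(a,a\oplus e)-1\bigr).
\]
By assumption $x_0\le\eta$. For $x\ge0$ we have $\exp((x-C)^+)-1\le e^{-C}(\exp x-1)$. The two halves of the noise word are independent, so
\[
x_j\le e^{-C}\bigl((1+x_{j-1})^2-1\bigr)=x_{j-1}\,\frac{2+x_{j-1}}{2+\eta}.
\]
By induction $x_j\le\eta$ for all $j$. Since $M_j\le\exp M_j-1$, the mean of $M_j$ under $\lambda_{\mu,p}$ is at most $\eta$. Now apply (1).
\end{proof}

\subsection{The block penalties}

Fix $I$ as in Theorem \ref{Thm:Upper}, and let $\psi(q)=\min_{p\in I}c_p(q)$. The minimum is attained at the point of $I$ nearest to $q$. Since $I\ne\{0\}$, the function $\psi$ is finite and continuous on $[0,1]$. Let $\beta$ be its maximum. Note that $\psi(q)\ge H(q)$, with equality exactly when $q\in I$.

For $k\ge1$ put $t_k=8^k$ and $s_k=kt_k$. Given words $a,y$ of length $s_k$, let $e=a\oplus y$, and cut $a$ and $e$ into $t_k$ consecutive subwords of length $k$. Let $\hat H(a,e)$ be the conditional entropy of the $e$-subword given the $a$-subword, under the empirical distribution of the $t_k$ pairs. Define
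\begin{align*}
\Lambda_k(a,y)&=s_k\psi(\bar e)-t_k\hat H(a,e)-4^k\log(t_k+1),\\
g_k&=(\Lambda_k-\log k)^+.
\end{align*}
Then $0\le g_k\le\beta s_k$. Let $f_k$ be the function \eqref{Eqn:Cascade} with $s=s_k$, $\eta=1/k$ and $g=g_k$. The loss of Theorem \ref{Thm:Upper} is
\begin{equation}\label{Eqn:Loss}
\ell_I=\sum_{k\ge1}\frac{2^{-k}}{\beta s_k+3}\,f_k.
\end{equation}

\begin{lemma}\label{Lemma:Tests}
For $p\in I$ and every invariant $\mu$, we have $\int f_k\,d\lambda_{\mu,p}=0$. Moreover, there are constants $\xi_k\to0$ such that, for every invariant probability measure $\lambda$,
\begin{equation}\label{Eqn:Power}
\int f_k\,d\lambda\ \ge\ \E_\lambda\psi(\bar e)-\frac{H_k(\lambda)}k-\xi_k,
\end{equation}
where $\bar e$ is the mean of the first $s_k$ residuals.
\end{lemma}

\begin{proof}
Fix $a$. There are at most $(t_k+1)^{4^k}$ possible empirical distributions $P$ of pairs of subwords. Given one that occurs with $a$, draw the subwords of $e$ independently from the conditional distributions of $P$ given the corresponding subwords of $a$. Each $e$ with empirical distribution $P$ then has probability $\exp(-t_k\hat H(a,e))$. Summing over $P$ gives
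\[
\sum_e\exp(-t_k\hat H(a,e))\le(t_k+1)^{4^k}.
\]
For $p\in I$ we have $B_p[e]\le\exp(-s_k\psi(\bar e))$, so $\sum_eB_p[e]\exp\Lambda_k(a,a\oplus e)\le1$. Since $\exp g_k\le1+k^{-1}\exp\Lambda_k$, Lemma \ref{Lemma:Cascade}(3) proves the first assertion.

Conditional entropy is a concave function of the joint distribution. Under $\lambda$, the mean of the empirical distribution is the law of the first $k$ coordinates of $(a,e)$. Jensen's inequality gives $\E_\lambda\hat H\le H_k(\lambda)$. Now Lemma \ref{Lemma:Cascade}(1) and $g_k\ge\Lambda_k-\log k$ yield \eqref{Eqn:Power} with
\[
\xi_k=\frac{4^k\log(8^k+1)+\log k+\log3}{k8^k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Upper}]
Since $2\log3<3$, both $\|f_k\|_\infty$ and $n\var_n(f_k)$ are at most $\beta s_k+3$. Thus \eqref{Eqn:Loss} converges uniformly and $\var_n(\ell_I)\le1/n$. By Lemmas \ref{Lemma:Cascade} and \ref{Lemma:Tests}, the integral of $\ell_I$ is non-negative for every invariant $\lambda$, and is zero for $\lambda_{\mu,p}$ with $p\in I$.

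Conversely, let $\lambda$ be ergodic with $\int\ell_I\,d\lambda=0$. Write $\mu$ for its first marginal and $q=q(\lambda)$. Then $\int f_k\,d\lambda=0$ for every $k$. By the ergodic theorem, $\E_\lambda\psi(\bar e)\to\psi(q)$. Letting $k\to\infty$ in \eqref{Eqn:Power} gives
\[
\psi(q)\le\inf_k\frac{H_k(\lambda)}k\le H(q)\le\psi(q).
\]
Hence $q\in I$ and $H_k(\lambda)=kH(q)$ for all $k$. It follows that $\lambda=\lambda_{\mu,q}$.

For (1) and (2), let $\mu$ be ergodic, let $p\in I$ with $p<1/2$, and put $\nu=\mu*B_p$. In case (1) set $Z=\Omega$. In case (2), where $\mu$ is a signal law of $\cR$, set $Z=\cL$, and note that $\cL\ne\Omega$. We claim that $\lambda_{\mu,p}$ is the only element of $\cJ(Z:\nu)$ with zero integral.

Almost every ergodic component of such an element has zero integral. It is therefore of the form $\lambda_{\mu',p'}$, where $p'\in I$, $\mu'(Z)=1$ and $\mu'*B_{p'}=\mu*B_p$. For finite $S\subset\N$ write $\hat\mu(S)=\int(-1)^{\sum_{i\in S}a_i}\,d\mu(a)$. These coefficients determine $\mu$, and
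\[
(1-2p)^{|S|}\hat\mu(S)=(1-2p')^{|S|}\hat\mu'(S).
\]
If $p'=p$, as must happen in case (1), then $\mu'=\mu$. If $p'>p$, then $\mu=\mu'*B_w$, where $1-2w=(1-2p')/(1-2p)$ and $0<w\le1/2$. This gives $\mu$ full support, contradicting $\mu(\cL)=1$. If $p'<p$, the same argument gives $\mu'$ full support, again a contradiction. This proves the claim.

In case (1) the claim is strict propriety. In case (2) it shows that $L_{\ell_I}(\cX_\theta:\nu)=0$ exactly when $\mu(\cX_\theta)=1$, so $\Theta_{\ell_I}=\Theta_1$.

For the last assertion, take $\cU=\Omega$, $\pi(u)=u_0$ and $\Theta=\{0,1\}$, with $R_0u=\bar0$ and $R_1=\tau$. This family has entropy $\log2$. The signal law $\delta_{\bar0}$ at level $1/4$ and the signal law $B_{1/4}$ at level $0$ give the same $\nu$, and hence the same $\Theta_\ell$ for any loss. Their identifiability classes are $\{0,1\}$ and $\{1\}$.
\end{proof}

\section{The sharp constant}\label{Sect:Sharp}

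\begin{proof}[Proof of Theorem \ref{Thm:Sharp}]
(1) Let $\lambda\in\cJ(Z:\nu)$ be ergodic, and let $\lambda'=\lambda_{\mu,p}$. Propriety gives $\int\ell\,d\lambda'=L_\ell(\Omega:\nu)$. We must have
\[
\int\ell\,d\lambda-L_\ell(\Omega:\nu)\le m(\ell)D_p(\lambda),
\]
since otherwise Proposition \ref{Prop:Overwrite} would contradict propriety for the first marginal of $\lambda$. Averaging over ergodic components extends the inequality to all $\lambda\in\cJ(Z:\nu)$. Taking the infimum over $\lambda$ proves (1).

(2) Use the construction of Section \ref{Sect:Upper} with $I=\{p\}$, and put
\[
\ell^{(k)}=\frac{f_k+k^{-1}\ell_I}{b_k},\qquad b_k=\log_2(2+1/k)+1/k.
\]
Then $b_k\to1$. Lemma \ref{Lemma:Cascade}(2) and the bound $\var_n(\ell_I)\le1/n$ give $\var_n(\ell^{(k)})=O(1/n)$ and $m(\ell^{(k)})\le1$. The integral of $f_k$ is always non-negative and vanishes for $\lambda_{\mu,p}$, while $\ell_I$ is strictly proper with minimum zero. Hence $\ell^{(k)}$ is strictly proper and $L_{\ell^{(k)}}(\Omega:\nu)=0$. Part (1) shows that $L_{\ell^{(k)}}(Z:\nu)\le D_p(Z:\nu)$.

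For the reverse inequality, note that $\psi=c_p$ is now affine. Thus \eqref{Eqn:Power} gives, for every invariant $\lambda$ and every $j\ge1$,
\[
b_k\int\ell^{(k)}\,d\lambda\ \ge\ \frac{D_{p,k}(\lambda)}k-\xi_k\ \ge\ \frac{\lfloor k/j\rfloor}k\,D_{p,j}(\lambda)-\xi_k,
\]
where the last step uses superadditivity and non-negativity. Let $\lambda_k\in\cJ(Z:\nu)$ be optimal for $\ell^{(k)}$. Pass to a subsequence along which $L_{\ell^{(k)}}(Z:\nu)$ tends to its lower limit and $\lambda_k$ converges to some $\lambda\in\cJ(Z:\nu)$. By continuity of $D_{p,j}$, the lower limit is at least $D_{p,j}(\lambda)/j$ for every $j$. By \eqref{Eqn:D}, it is at least $D_p(\lambda)\ge D_p(Z:\nu)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:EO}]
Exchanging the two symbols if necessary, assume $p\le1/2$. For the first assertion take $f(y)=\ell_{\{p\}}(\bar0,y)$. By Theorem \ref{Thm:Upper}, every invariant measure gives $f$ a non-negative integral, and $B_p$ is the only ergodic measure that gives zero. The ergodic decomposition shows that $B_p$ is the only minimizing measure.

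For the second assertion set $\ell(a,y)=f(a\oplus y)$, so that $m(\ell)=0$. Suppose that $\int f\,d\zeta>\int f\,dB_p$ for some ergodic $\zeta$. Let $\lambda=\delta_{\bar0}\otimes\zeta$, and let $\lambda'$ be the law of $(Y\oplus\varepsilon,Y)$, where $Y\sim\zeta$ and $\varepsilon\sim B_p$ are independent. These measures are ergodic, have the same second marginal, and satisfy $\int\ell\,d\lambda>\int\ell\,d\lambda'$. Proposition \ref{Prop:Overwrite} yields an invariant $\lambda''$ with $\int\ell\,d\lambda''<\int f\,dB_p$. The law of the residual under $\lambda''$ then contradicts the minimality of $B_p$. Hence all ergodic measures, and so all invariant measures, are minimizing.
\end{proof}

\end{document}
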